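# Dynamical Universality of Deception in Large Symmetric Oligopolies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deceptive Nash equilibrium seeking scheme of Tang, Javed, Chen, Krstić, and Poveda, a player injects its victims' exploration signals into its own action and tunes their amplitude by integral feedback. If the payoff targets are attainable, the closed loop converges locally to a small neighborhood of a deceptive Nash equilibrium. We show how badly this guarantee can fail away from that equilibrium, even in a linear-demand oligopoly of identical firms. Fix a smooth vector field without zeros on a compact manifold, and a $C^1$ accuracy. Every such market with sufficiently many firms admits victim sets, positive integral gains, and attainable targets for which the average closed loop has an attracting invariant manifold carrying that field, to that accuracy and up to a time scale. The solution that starts at the Nash equilibrium with zero deception converges to this manifold, on which every firm earns more than its Nash profit. This holds for all sufficiently slow integrators, and it persists for the sinusoidal algorithm when the probing is small and fast. In contrast, with at most two deceivers, positive gains, and the same type of tuning, every solution confined to a given compact part of the region of positive sales approximately meets its targets.

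## I. INTRODUCTION

A player who learns by probing its payoff can be misled by a rival who knows the probe. Tang, Javed, Chen, Krstić, and Poveda [1] made this precise for the model-free Nash equilibrium seeking algorithm of [2]. Among $N$ players with costs $J_i$, each of the first $n$ deceives a nonempty set $\mathcal D_i\not\ni i$ of victims, and the players implement

$$x_i=u_i+a\Big(\sin\omega_it+\delta_i\sum_{j\in\mathcal D_i}\sin\omega_jt\Big),\tag{1a}$$

$$\dot u_i=-\frac{2k}{a}J_i(x)\sin\omega_it,\tag{1b}$$

$$\dot\delta_i=\varepsilon\varepsilon_i\big(J_i(x)-J_i^{\rm ref}\big),\qquad i\le n.\tag{1c}$$

The sum in (1a) is absent for $i>n$. By [1, Thm. 1], if $J^{\rm ref}$ is *attainable* and the algorithm is suitably tuned, solutions that start near the corresponding deceptive Nash equilibrium (DNE) converge to a small neighborhood of it. The extensions to oligopolies [3] and stochastic probes [4] are also local. The recent results on bandit learning [5] and games on manifolds [6] treat fixed deception parameters.

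Deception, however, naturally begins at the true Nash equilibrium $x^*$, with $\delta=0$. One might hope that in a simple enough game, slow integral action leads from there to the attainable targets, or at least to behavior of some restricted kind. We test this hope on the market

$$J_i(x)=-x_i\Big(1-x_i+\alpha\sum_{j\ne i}x_j\Big),\qquad 0<\alpha\le\frac1{N-1}.\tag{2}$$

Here $x_i$ is the price of firm $i$ net of marginal cost, and the bracket is its sales. For $\alpha=1/(N-1)$ this is, up to units, the oligopoly of [2], [3] with identical firms. The game is quadratic, aggregative, and strongly monotone.

Our contributions are as follows.

*(1)* We prove that (1) is dynamically universal in the markets (2). Every smooth flow without equilibria on a compact manifold is $C^1$-approximated on an attracting manifold, provided $N$ is large and the victim sets, gains, and targets are suitably chosen (Theorem 1). The targets are attainable, the attractor is reached from $(x^*,0)$, and on it the deception benefits all firms. Slowing down the integrators does not remove it.

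*(2)* We identify the mechanism. In a large market, each deceiver essentially integrates the square of the total deception it receives. Two firms that deceive each other act as an inverting amplifier, which is stabilized by their effect on the aggregate price. These two elements suffice to build the attractors above.

*(3)* We give a nonlocal extension of [1, Thm. 1] for at most two deceivers with positive gains, in a class of linear-demand markets containing (2). Under the same type of tuning, every solution confined to a given compact part of the region of positive sales approximately meets its targets (Theorem 2).

The closest universality result for learning in games that we know of is due to Andrade, Frongillo, and Piliouras [7]. In the tradition of Smale [8], they design a payoff matrix whose replicator dynamics approximate a given flow over a finite horizon. In our setting the payoffs cannot be designed. All pairwise information must be encoded in the zero–one pattern of who knows whose frequency, and the conclusion concerns infinite time.

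We borrow several ideas. Realizing vector fields on attracting slow manifolds follows Poláčik [9] and Vakulenko [10]. Assembling them from integrators and adders is the principle of the differential analyzer [11]. Our density argument for ridge functions is that of [12], and stabilization by nested gains is due to Fisher and Fuller [13].

Section II collects the tools. Section III states the main result, and Section IV proves it. Section V treats two deceivers, and Section VI concludes.

## II. PRELIMINARIES

*1) Notation:* We write $[N]=\{1,\dots,N\}$. The gain $k>0$ is fixed. As in [1], $\omega_i=\omega\bar\omega_i$ with fixed, distinct, positive rationals $\bar\omega_i$. A property holds *under the standard tuning* if it holds for all sufficiently small $\varepsilon$, then all sufficiently small $a$, then all sufficiently large $\omega$, with each threshold depending on the earlier choices. This is the order of quantifiers in [1, Thm. 1]. A *sink* is an equilibrium with Hurwitz Jacobian.

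*2) Attracting Manifolds:* Let $M$ be a compact connected smooth manifold without boundary, and let $\mathcal U$ be a $C^1$-open set of vector fields on $M$.

A compact invariant $C^1$ submanifold $\Sigma$ of a flow in $\mathbb R^m$ is *normally attracting* if there are $C$ and $\lambda>\lambda'>0$ such that, for $t\ge0$, the linearized flow has norm at most $Ce^{-\lambda t}$ on $\mathbb R^m/T\Sigma$, and its inverse has norm at most $Ce^{\lambda't}$ on $T\Sigma$.

**Definition 1.** A vector field $Y$ *realizes $\mathcal U$ on $\Sigma$* if $\Sigma$ is normally attracting and there are $c>0$ and a smooth map $\pi$ from a neighborhood of $\Sigma$ to $M$ such that $\pi|_\Sigma$ is a $C^1$ diffeomorphism and
$$c\,(D\pi\,Y)\circ(\pi|_\Sigma)^{-1}\in\mathcal U.$$
A *configuration* of $Y$ consists of such a manifold $\Sigma$, a sink $z^*$, and an initial point $z^0$ in the basin of $\Sigma$. Its *support* is the compact set formed by $\Sigma$, $z^*$, and the forward orbit of $z^0$. $\square$

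Configurations survive affine changes of coordinates and constant rescalings of time. We use two classical facts.

**(F1)** [14], [15, Thm. 4.1]. A compact normally attracting $C^1$ manifold of a flow, or of a diffeomorphism, persists under $C^1$-small perturbations as a $C^1$-close normally attracting manifold. The perturbed manifold uniformly attracts a neighborhood that is independent of the perturbation, and it is the largest invariant set there.

**(F2)** [16, Thm. 9.1]. Consider a smooth system
$$\dot z=F(z,q),\qquad \dot q=\Lambda H(z,q).\tag{3}$$
Suppose that, near a compact set of values of $z$, a smooth map $h$ satisfies $H(z,h(z))=0$ with $D_qH(z,h(z))$ Hurwitz. For large $\Lambda$ there is a locally invariant graph $q=h_\Lambda(z)$, with $h_\Lambda\to h$ in $C^2$, whose transverse directions contract at a rate of order $\Lambda$. A fixed neighborhood of it is foliated by stable fibers, which tend to the sets $z=\text{const}$.

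**Lemma 1.** *Let $Y$ have a configuration $(\Sigma,z^*,z^0)$ with support $Z$.*

*(a) Every field sufficiently $C^1$-close to $Y$ near $Z$ has a configuration with initial point $z^0$, or any nearby point.*

*(b) Let $Y(z)=F(z,h(z))$, with $h$ as in (F2) near $Z$. Suppose that the orbit $\Gamma$ of $\dot q=H(z^0,q)$ from $q^0$ converges to $h(z^0)$. Then, for large $\Lambda$, system (3) has a configuration with initial point $(z^0,q^0)$.*

*In (a), the new manifold, sink, and support lie arbitrarily close to the old ones, the manifold in the $C^1$ sense. In (b), the same holds after lifting by $h$ and adding $\{z^0\}\times\Gamma$ to the support.*

**Proof:** Part (a) follows from (F1), with the same $\pi$, together with the persistence of sinks and continuous dependence over the finite time needed to approach $\Sigma$.

For (b), apply (a) to $F(z,h_\Lambda(z))$ and lift to the invariant graph. The linearized flow on the normal quotient is block triangular, and its additional block contracts at a rate of order $\Lambda$. Hence the lifted manifold is normally attracting and the lifted equilibrium is a sink. The solution from $(z^0,q^0)$ follows $\Gamma$ onto a stable fiber whose base point tends to $(z^0,h(z^0))$. It therefore converges to the lifted manifold. $\blacksquare$

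## III. DECEPTION IN SYMMETRIC OLIGOPOLIES

### A. Average and Reduced Dynamics

Let $A\in\{0,1\}^{N\times n}$ have $A_{ij}=1$ exactly when $i\in\mathcal D_j$, and put $d=\alpha A\delta$. Since $\nabla_jJ_i=-\alpha x_i$ for $j\ne i$, the time average of (1)–(2) is, up to $\mathcal O(a)$, the *average system*

$$\dot u_i=k\Big(1-(2-d_i)u_i+\alpha\sum_{j\ne i}u_j\Big),\qquad \dot\delta_i=\varepsilon\varepsilon_i\big(J_i(u)-J_i^{\rm ref}\big).\tag{4}$$

Let $\Delta_+=\{\delta: d_i<1\ \forall i\}$. For fixed $\delta\in\Delta_+$, the $u$-dynamics are Hurwitz by diagonal dominance. Their equilibrium is the DNE

$$g_i(\delta)=\frac{B}{2+\alpha-d_i}>0,\qquad \frac1B=1-\sum_{j=1}^N\frac{\alpha}{2+\alpha-d_j}.\tag{5}$$

There, firm $i$ has sales $(1-d_i)g_i>0$ and profit $P_i(\delta)=(1-d_i)g_i^2$. With $R_i=-J_i^{\rm ref}$, the *reduced system* is

$$\dot\delta_i=\varepsilon_i\big(R_i-P_i(\delta)\big),\qquad i\in[n].\tag{6}$$

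If (6) has a sink in $\Delta_+$, then $J^{\rm ref}$ is attainable in the sense of [1, Def. 3]. The Nash equilibrium is $x^*=g(0)$. We write $P^*$ for the Nash profit and $B_0\in(1,3]$ for the value of $B$ at $\delta=0$.

**Lemma 2.** *Fix the victim sets and an integer $L\ge1$. Put $\delta=2B_0L\xi$, $y=A\xi$, and $\tau=1/(B_0L)$, and define*
$$\phi(s)=s^2+\tau s,\qquad b=\frac1L\sum_{j=1}^Ny_j,\qquad p_i(\xi)=b-\phi(y_i).\tag{7}$$
*Then, in $C^1$ on compact sets of $\xi$ and uniformly in $N$,*
$$P_i=P^*\Big[1+(\alpha B_0L)^2\big(p_i(\xi)+\mathcal O(\alpha)\big)\Big],\qquad i\in[N].$$

**Proof:** Equation (5) gives the identities
$$\frac{P_i}{P^*}=\frac{B^2}{B_0^2}\left(1-\frac{d_i^2+\alpha(2+\alpha)d_i}{(2+\alpha-d_i)^2}\right),\qquad \frac{B_0}{B}=1-\sum_j\frac{\alpha B_0d_j}{(2+\alpha)(2+\alpha-d_j)}.$$
The sum has a fixed number of nonzero terms. Substitute $d=2\alpha B_0Ly$ and expand in $\alpha$, treating $B_0\in[1,3]$ as a parameter. $\blacksquare$

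### B. Main Result: Universality

**Theorem 1.** *Let $f$ be a smooth vector field without zeros on $M$, and let $\mathcal U$ be a $C^1$-open neighborhood of $f$. There exists $N^*$ such that every market (2) with $N\ge N^*$ admits a number $n$ of deceivers, victim sets, gains $\varepsilon_i>0$, and targets $J_i^{\rm ref}<J_i(x^*)$ with the following properties.*

*(a) The vector $J^{\rm ref}$ is attainable.*

*(b) For all sufficiently small $\varepsilon$, system (4) realizes $\mathcal U$ on a manifold $\Sigma$ whose basin contains $(x^*,0)$.*

*(c) Under the standard tuning, (1) has a time-periodic, locally attracting, invariant family of manifolds $\Sigma_t$. There are diffeomorphisms $\Sigma_t\to M$ that turn the solutions in this family into those of $\dot\theta=f_t(\theta)$, where $cf_t\in\mathcal U$ for all $t$ and some constant $c>0$.*

*(d) There are $\varrho>0$ and a compact set $\mathcal K\subset\mathbb R^N\times\Delta_+$, independent of $\varepsilon,a,\omega$, such that under the standard tuning the solution of (1) from $(x^*,0)$ stays in $\mathcal K$, approaches $\Sigma_t$, and satisfies for all large $t$*
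$$\max_{i\in[n]}|J_i(x(t))-J_i^{\rm ref}|\ge\varrho,\qquad J_i(x(t))<J_i(x^*)\quad\forall i\in[N].$$

In words, all the hypotheses of [1, Thm. 1] hold except closeness of the initial state to the DNE, and the long-run dynamics can still be prescribed. Since $\delta$ stays bounded, integrating (1c) shows that each deceiver meets its target exactly on time average. Long-run averages therefore do not reveal the failure.

**Example 1 (A Geodesic Flow in Prices).** Let $f$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. This flow is Anosov, hence structurally stable [17]. For small $\mathcal U$, the flow of (4) on $\Sigma$ is thus *exactly* orbit equivalent to it.

The prices alone display this flow. Indeed, $DP$ is nonsingular at the sink, so $A$ has full column rank. Moreover, $d_i=2+\alpha-(1+\alpha\sum_jg_j)/g_i$, so $g$ is an embedding. Hence the projection of $\Sigma$ to $u$ is an embedding for small $\varepsilon$. $\square$

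**Remark 1.** If $f$ has zeros, Theorem 1 applies to the field $(f,1)$ on $M\times S^1$. Every smooth flow on $M$ is therefore approximated after one phase variable is added. $\square$

**Remark 2.** The theorem is an existence statement. Its gains $\varepsilon_i$ are widely separated, and we do not estimate $N^*$. For fixed $\mathcal U$, prices on $\Sigma$ differ from Nash prices by $\mathcal O(\alpha)$, and the profit gains are of order $\alpha^2$. $\square$

## IV. CONSTRUCTION OF THE DECEPTIVE MARKET

Throughout this section, $f$ and $\mathcal U$ are as in Theorem 1. We shrink $\mathcal U$ so that none of its fields has a zero.

### A. Flows as Perturbations of a Fast Rotation

An integrator placed in a feedback loop can compute a nonlinear function of a *velocity*. We therefore first embed $f$ in a system whose velocity determines its state. This is the step that needs $f\neq0$.

**Lemma 3.** *There are $\nu>0$ and a smooth field $X$ on an open subset of some $\mathbb C^m$ that realizes $\mathcal U$ on a manifold $\Sigma$ and has a sink at $0$. On $\Sigma\cup\{0\}$, the map $X$ is injective and $\|DX-\mathrm i\nu I\|\le\nu/2$.*

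**Proof:** Cover $M$ by finitely many flow boxes, with compactly supported bump functions $\beta$ that have no common zero. For each box, with coordinates $s_1,\dots,s_{\dim M}$, take the functions $\beta^2,\beta^2e^{s_1},\dots,\beta^2e^{s_{\dim M}}$. List all these functions as $\chi_1,\dots,\chi_m$. Their ratios recover the local coordinates, so $(\chi_j)_j$ and $(\chi_j^2)_j$ are embeddings of $M$ that avoid $0$.

Let $t_j$ be the time coordinate of the box of $\chi_j$, so that $L_ft_j=1$, and put $\dot\chi_j=L_f\chi_j$. Since $\chi_j$ is the square of a smooth function, $\dot\chi_j^2\le C\chi_j$. For $\nu\ge1$, define
$$\zeta_j=\chi_je^{\mathrm i\nu t_j},\qquad E_j=\dot\chi_je^{\mathrm i\nu t_j}.$$
Then $\zeta:M\to\mathbb C^m\setminus\{0\}$ is an embedding, and $L_f\zeta=\mathrm i\nu\zeta+E$. For a unit tangent vector $w$,
$$|D\zeta\,w|^2=\sum_j\big[(D\chi_jw)^2+\nu^2\chi_j^2(Dt_jw)^2\big],\qquad |DE\,w|^2=\sum_j\big[(D\dot\chi_jw)^2+\nu^2\dot\chi_j^2(Dt_jw)^2\big].$$
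The first sum is bounded below by a positive constant, and $\nu^2\chi_j\le\nu(1+\nu^2\chi_j^2)$. Hence
$$|DE\,w|\le C\sqrt\nu\,|D\zeta\,w|,\tag{8}$$
with $C$ independent of $\nu$.

Let $\lambda'>0$ bound the exponential growth rate of the linearized backward flow of $f$, and fix $\lambda>\lambda'$. Put $\Sigma=\zeta(M)$. Let $\Pi$ be the nearest-point projection onto $\Sigma$, and let $\pi=\zeta^{-1}\circ\Pi$. Define
$$X(z)=\mathrm i\nu z+E(\pi(z))-\lambda\big(z-\Pi(z)\big)$$
near $\Sigma$, and $X(z)=(\mathrm i\nu-1)z$ near $0$. The manifold $\Sigma$ is invariant and carries exactly $f$.

Along $\Sigma$, the maps $D\Pi$ and $D\pi$ annihilate normal vectors, and multiplication by $\mathrm i$ is skew. The normal component $w^\perp$ of a solution of the variational equation therefore satisfies
$$\tfrac{d}{dt}|w^\perp|^2=2\langle w^\perp,DX\,w^\perp\rangle=-2\lambda|w^\perp|^2.$$
Thus $\Sigma$ is normally attracting.

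By (8), $\|DX-\mathrm i\nu I\|\le C\sqrt\nu+\lambda$ on $\Sigma$, which is at most $\nu/2$ for large $\nu$. Finally,
$$\nu^{-2}|X_j\circ\zeta|^2=\chi_j^2+\nu^{-2}\dot\chi_j^2.$$
For large $\nu$, these functions form an embedding that avoids $0$. Hence $X$ is injective on $\Sigma\cup\{0\}$. $\blacksquare$

### B. Networks of Squares

**Lemma 4.** *There is a system*
$$\dot\xi_i=\ell_i(\xi)^2-\rho_i\tag{9}$$
*that has a configuration with initial point $0$, where each $\ell_i$ is affine and all its linear coefficients are nonzero integers. Moreover, $|\ell_i|<1/2$ on the support, and $\rho_i<1/4$.*

**Proof:** Take $X$ from Lemma 3, with an initial point in $\Sigma$. On the compact set $\Sigma\cup\{0\}$, the map $X$ is injective and has invertible derivative. It is therefore a diffeomorphism on a neighborhood of that set. Consider
$$\dot z=v,\qquad \dot v=\Lambda\,\mathrm i\big(z-X^{-1}(v)\big).$$
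At $v=X(z)$, the fast Jacobian is $-\mathrm i(DX)^{-1}$. Its inverse lies within $\nu/2$ of $-\nu I$, so it is Hurwitz. By Lemma 1(b), we can fix $\Lambda$ so that this system has a configuration. From now on, identify $\mathbb C^m$ with $\mathbb R^{2m}$.

On a ball $|v|\le R$, the functions $\sqrt{1+c^\top v}$ with $|c|\le1/(2R)$ span a $C^1$-dense space. Indeed, the closure of their span contains all derivatives of $\sqrt{1+t\,c^\top v}$ with respect to $t$ at $t=0$. These are nonzero multiples of the powers $(c^\top v)^j$, which span the polynomials.

By Lemma 1(a), we may thus replace $X^{-1}(v)$, cut off away from the support, by a finite sum $\sum_ha_h\sqrt{1+c_h^\top v}$ with vector coefficients $a_h$. By Lemma 1(b), for large $\Lambda'$ the system
$$\dot z=v,\qquad \dot v=\Lambda\,\mathrm i\Big(z-\sum_ha_hs_h\Big),\qquad \dot s_h=\Lambda'(1+c_h^\top v-s_h^2)$$
then has a configuration.

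Replace the coordinate $s_h$ by $\eta_h=c_h^\top z-s_h/\Lambda'$. Then $\dot\eta_h=s_h^2-1$, where $s_h$ is linear in the new coordinates. Every other component of the field is a linear function $\ell$. For small $\mu>0$, Lemma 1(a) lets us replace it by
$$\ell+\mu^2\ell^2=\Big(\mu\ell+\frac1{2\mu}\Big)^2-\frac1{4\mu^2}.$$
This gives the form (9).

It remains to normalize. Translate the initial point to $0$, and perturb all linear coefficients to nonzero rationals. Rescaling state and time by their common denominator makes them integers. Finally, multiply the constant terms of the $\ell_i$ by a small $\sigma>0$, and the $\rho_i$ by $\sigma^2$. This only rescales state and time, and it makes $|\ell_i|<1/2$ on the support. Evaluating (9) at the sink gives $\rho_i<1/4$. $\blacksquare$

### C. Mutual Deception as an Amplifier

The market does not offer the arbitrary functions $\ell_i$ of (9). It offers only sums $y_i$ of the variables of other firms. The next lemma closes this gap and also handles the start from zero.

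**Lemma 5.** *There exist $n$, $L$, victim sets contained in $[n+L]$, and numbers $r_i>0$ with the following property. For every $\tau\in[0,1/L]$, there are gains $\varepsilon_i>0$ such that*
$$\dot\xi_i=\varepsilon_i\big(r_i-p_i(\xi)\big),\qquad i\in[n],\tag{10}$$
*has a configuration with initial point $0$. On its manifold, $p_i>0$ for every firm, whether or not it deceives.*

**Proof:** *Step 1: Victim sets and targets.* Assign a *core* firm to each coordinate of (9), and write $\xi^c$ for the vector of their variables.

A *gate* is a pair of firms $o_j,s_j$ that deceive each other. Firm $o_j$ has no other deceiver. Firm $s_j$ may have one other deceiver, called the input. Thus
$$y_{o_j}=\xi_{s_j},\qquad y_{s_j}=\xi_{o_j}+\xi_{{\rm in}(j)},\tag{11}$$
where the last term is absent if there is no input.

Suppose for the moment that $y_{s_j}=-\kappa_j$, with $\kappa_j\in(1/4,1/2)$ at our disposal, and call $\xi_{o_j}$ the output of the gate. Then:

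- one gate turns an input $\xi$ into $-\xi-\kappa$;
- two gates in series turn it into $\xi+\kappa-\kappa'$;
- two gates in series without input produce any prescribed number in $(-1/4,1/4)$.

We let each core firm $i$ be deceived by the last output firms of finitely many such chains, chosen so that $y_i=\ell_i(\xi^c)$ whenever all $y_{s_j}=-\kappa_j$. Number these gates $1,\dots,G$, in increasing order along each chain.

Add a gate $0$ without input, and let $s_0$ also deceive $L$ firms that are not deceivers. Let $n_i\ge1$ be the number of deceivers among the victims of $i$. This number does not depend on $L$, and
$$b=\xi_{s_0}+\frac1L\sum_{i\in[n]}n_i\xi_i.\tag{12}$$

Set $\gamma_0=3/4$ and $\kappa_0=1/2$, and fix $1/4>\gamma_1>\dots>\gamma_{G+1}>0$. Choose the positive numbers
$$r_{o_j}=\tfrac34-\gamma_j^2,\qquad r_{s_j}=\tfrac34-\kappa_j^2,\qquad r_i=\tfrac34-\rho_i\quad(i\text{ in the core}).$$
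Order the deceivers as $o_0,s_0,\dots,o_G,s_G$, followed by the core. All estimates below are for $L\to\infty$, uniformly in $\tau$.

*Step 2: Leading minors.* Call gate $j$ *settled* if $p_i=r_i$ for both of its firms and $y_{o_j}>0>y_{s_j}$. For $1\le j\le G+1$, let $I_j=[\frac34-\gamma_j^2,1]$. These intervals decrease with $j$.

Suppose that gates $0,\dots,j-1$ are settled and $b\in I_j$. For the firms in these gates, $b-r_i$ is positive and bounded away from zero. Hence
$$y_i=\pm\sqrt{b-r_i}+\mathcal O(1/L),\qquad \xi_{s_0}=\sqrt{b-\tfrac3{16}}+\mathcal O(1/L),\tag{13}$$
in $C^1$ as functions of $b$.

Let $D_l$ be the $l$-th leading principal minor of $\partial p/\partial\xi$, with $D_0=1$. Note that $D_1=1/L$ everywhere. We claim that, at the points just described,
$$D_1,\dots,D_{2j}>0,\qquad\text{and also } D_{2j+1}>0\text{ if }j\le G.\tag{14}$$

The leading block of size $2j$ is $T+\mathbf 1\beta^\top$, where $T_{ii'}=-\phi'(y_i)A_{ii'}$ and $\beta_i=\partial b/\partial\xi_i$. The matrix $T$ is block lower triangular. Its $2\times2$ diagonal blocks have determinants $-\phi'(y_o)\phi'(y_s)$, which are positive and bounded away from zero. Thus $\det T>0$ and $T^{-1}$ is bounded. Row $o_0$ of $T$ gives $(T^{-1}\mathbf 1)_{s_0}=-1/\phi'(y_{o_0})$. By (12),
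$$D_{2j}=\det T\,(1+\beta^\top T^{-1}\mathbf 1)=\det T\left(1-\frac1{\phi'(y_{o_0})}+\mathcal O(1/L)\right).$$
This is positive because $\phi'(y_{o_0})\ge2\sqrt{b-3/16}\ge\sqrt2$.

In the block of size $2j+1$, the last firm $o_j$ neither deceives nor is deceived by an earlier firm. Subtracting its row from all the others gives $D_{2j+1}=(n_{o_j}/L)\det T>0$. The same computation with smaller $j$ completes the proof of (14).

When the first $l-1$ equations $p_i=r_i$ are solved for the first $l-1$ variables, the derivative of $p_l$ with respect to $\xi_l$ is the Schur complement
$$D_l/D_{l-1}.\tag{15}$$

*Step 3: The path from zero.* For $l=1,\dots,2G+2$, define a segment $\Gamma_l$ as follows. Impose the first $l-1$ equations, hold all variables after $\xi_l$ at zero, and follow $\dot\xi_l=r_l-p_l$ from $\xi_l=0$ to its limit. The segment $\Gamma_1$ starts at $\xi=0$, and each later segment starts where the previous one ends. We show by induction that the two segments of gate $j$ exist and leave it settled, with $b=\frac34+\mathcal O(1/L)$.

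With the earlier gates settled, (11) and (13) express their variables as bounded functions of $b\in I_j$. For $j=0$ there is no restriction on $b$. Equation (12) then determines $\xi_{o_j}$ from $b$ and $w=\xi_{s_j}$.

On the first segment, $w=0$ and $p_{o_j}=b$. By (14) and (15), $b$ increases with $\xi_{o_j}$. Hence $b$ moves monotonically to $r_{o_j}$. For $j\ge1$ it stays in $I_j$.

On the second segment, $b=r_{o_j}+\phi(w)$, which increases with $w\ge0$. The formula for $\xi_{s_0}$ in (13) now also holds pointwise for $j=0$. Therefore, as long as $b\le1$,
$$\dot w=r_{s_j}-b+\phi(y_{s_j}),\qquad y_{s_j}=\frac{L}{n_{o_j}}\psi(b)+\mathcal O(1),\qquad \psi(b)=b-\sqrt{b-\tfrac3{16}}.$$
The function $\psi$ is negative on $(\frac14,\frac34)$, is positive on $(\frac34,1]$, and has a simple zero at $\frac34$.

If $j=0$, then $r_{s_0}=\frac12$ and $\phi\ge-\tau^2/4$ give $\dot w>0$ while $b\le\frac7{16}$. So in every case the motion reaches, or starts at, $b=\max\{r_{o_j},\frac7{16}\}\in(\frac14,\frac34)$. At this value, $y_{s_j}$ is negative and of order $L$, so $\dot w>0$.

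At the first larger value of $b$ where $y_{s_j}=0$, we have $b=\frac34+\mathcal O(1/L)$, and thus $\dot w=-\kappa_j^2+\mathcal O(1/L)<0$. The motion therefore converges to an equilibrium strictly between these two values. There $w>0$, and $y_{s_j}$ is negative. It is also bounded, since $\phi(y_{s_j})=b-r_{s_j}$. Hence the gate is settled and $b=\frac34+\mathcal O(1/L)\in I_{j+1}$.

*Step 4: The core.* Let all gates be settled, and let $\xi^c$ range over a bounded neighborhood of the support of (9). By (11)–(13), the remaining condition on $b$ is $\psi(b)=\mathcal O(1/L)$, with the error measured in $C^1$ in $(b,\xi^c)$. Its unique solution near $\frac34$ is $b=\frac34+\mathcal O(1/L)$ in $C^1$. At $\xi^c=0$, this solution is the endpoint of the last segment.

Consequently $y_{s_j}=-\kappa_j+\mathcal O(1/L)$, and for core firms
$$r_i-p_i=\ell_i(\xi^c)^2-\rho_i+\mathcal O(1/L)\quad\text{in }C^1.$$
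Give the core unit gains, and fix $L$ large enough for Steps 2 and 3 and for Lemma 1(a). The core dynamics then have a configuration with initial point $0$. Let $Z$ be its support, lifted to the full $\xi$-space.

On $Z$, we have $b=\frac34+\mathcal O(1/L)$ and $|y_i|\le\frac34+\mathcal O(1/L)$ for every firm. Thus $p_i\ge\frac3{16}-\mathcal O(1/L)$, which is positive for large $L$.

*Step 5: The gains.* Let $Z_l=Z\cup\bigcup_{l'>l}\Gamma_{l'}$, with endpoints included. On $Z_l$, the first $l$ equations hold, and $D_1,\dots,D_l>0$ by (14).

Each $\Gamma_{l'}$ is parametrized by $\xi_{l'}$, starts at $\xi_{l'}=0$, and has all later coordinates equal to zero. A point of $Z_l$ is therefore determined by its coordinates $\xi_{l+1},\dots,\xi_n$. By compactness and the implicit function theorem, the first $l$ equations define, near $Z_l$, a smooth graph over those coordinates. Let $Y_l$ be the field obtained by substituting this graph into the last $n-l$ equations of (10).

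Step 4 gives a configuration of $Y_{2G+2}$. Suppose that $Y_l$ has one, with initial point $0$ and lifted support sufficiently close to $Z_l$. The field $Y_{l-1}$ has the form (3), with $q=\xi_l$ and $\Lambda=\varepsilon_l$. By (15), its fast Jacobian is $-D_l/D_{l-1}<0$, and its fast orbit from $0$ is $\Gamma_l$. For large $\varepsilon_l$, Lemma 1(b) gives a configuration of $Y_{l-1}$ with initial point $0$ and lifted support as close to $Z_{l-1}$ as required.

Descending to $Y_0$, which is (10), proves the lemma. The inequalities $p_i>0$ persist because the manifold moves arbitrarily little at each step. $\blacksquare$

### D. Proof of Theorem 1

Take the victim sets and the numbers $r_i$ from Lemma 5, and set
$$R_i=P^*\big[1+(\alpha B_0L)^2r_i\big]>P^*.$$
By Lemma 2, system (6) is an $\mathcal O(\alpha)$ perturbation of (10) in $C^1$, after constant rescalings of state and time.

For each $\tau_0\in[0,1/L]$, Lemma 1(a) shows that the gains chosen for $\tau_0$ work for all $\tau$ near $\tau_0$ and all small $\alpha$. Finitely many such neighborhoods cover $[0,1/L]$. Since $\alpha\le1/(N-1)$, there is $N^*\ge n+L$ such that (6), with suitable gains, has a configuration with initial point $0$ whenever $N\ge N^*$.

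Its support lies in $\Delta_+$ because $d=\mathcal O(\alpha)$. Its sink proves (a). On its manifold, all profits exceed $P^*$. Moreover, $\max_i|P_i-R_i|$ is bounded away from zero there, since no field in $\mathcal U$ vanishes.

In the time $\varepsilon t$, system (4) has the form (3), with $q=u$, $h=g$, and $\Lambda=1/\varepsilon$. Lemma 1(b) proves (b). As $\varepsilon\to0$, the new manifold and support approach the lifts of the old ones by $g$.

Now fix $\varepsilon$, write $z=(u,\delta)$, and let $Y$ be the field (4). System (1) is smooth and periodic in $\omega t$. The averaging substitution $z=\tilde z+\omega^{-1}W(\tilde z,\omega t)$ of [18, Sec. 10.4], with $W(\cdot,0)=0$, turns it into
$$\dot{\tilde z}=Y_t(\tilde z),\qquad \sup_t\|Y_t-Y\|_{C^1}\le Ca+C_a/\omega\tag{16}$$
on compact sets.

Choose a multiple $T_\omega$ of the period with $T_\omega\to1$ as $\omega\to\infty$. The transition maps of (16) over $[t,t+T_\omega]$ are uniformly $C^1$-close to the time-one map of $Y$. By (F1), each has an attracting manifold $\tilde\Sigma_t$ that is $C^1$-close to $\Sigma$. By their local uniqueness, these manifolds are periodic in $t$ and are carried into one another by (16).

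On them, $\theta=\pi(\tilde z)$ obeys $\dot\theta=f_t(\theta)$ with $f_t=(D\pi\,Y_t)\circ(\pi|_{\tilde\Sigma_t})^{-1}$. These fields are uniformly $C^1$-close to the field induced on $\Sigma$. Undoing the substitution proves (c).

By continuous dependence, the solution from $(x^*,0)$ follows that of (4) into the neighborhood attracted by this family. Since $x=u+\mathcal O(a)$, the strict bounds established for (6) give (d). $\blacksquare$

## V. MARKETS WITH AT MOST TWO DECEIVERS

We now show that the behavior in Theorem 1(d) is impossible when $n\le2$. We allow the more general costs
$$J_i(x)=-c_ix_i\Big(S_i-x_i+\sum_{j\ne i}\alpha_{ij}x_j\Big),\tag{17}$$
where $c_i>0$, $\alpha_{ij}>0$, $\sum_{j\ne i}\alpha_{ij}\le1$, and $S\ge0$ is nonzero. This class contains (2) and the duopoly of [1] with equal marginal costs. Here $d_i=\sum_{j:\,i\in\mathcal D_j}\alpha_{ij}\delta_j$, and $\Delta_+$ is defined as before.

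We need a robust form of Bendixson's criterion. It is close to a result of Benaïm and Hirsch on area-decreasing planar flows [19]. We include a direct proof.

**Lemma 6.** *Let $F$ be $C^1$ near a compact convex set $K\subset\mathbb R^2$, with $\operatorname{div}F<0$ on $K$. For each $\varrho>0$ there is $\eta>0$ such that every $C^1$ curve $\delta:[0,\infty)\to K$ with $|\dot\delta-F(\delta)|\le\eta$ satisfies $\limsup_{t\to\infty}|F(\delta(t))|\le\varrho$.*

**Proof:** Suppose that the conclusion fails. Then there are $t_1$ and $t_2>t_1+2$ such that $|\delta(t_1)-\delta(t_2)|\le\eta$ and $|F(q)|\ge\varrho$ at $q=\delta(t_2)$. By Gronwall's inequality, $\delta(t_1+s)$ and $\delta(t_2+s)$ are $\mathcal O(\eta)$-close for $s\in[0,1]$. Interpolating smoothly between these two arcs gives a closed $C^1$ curve $\gamma\subset K$ through $q$, with $|\dot\gamma-F(\gamma)|\le C\eta$. Its winding number vanishes outside $K$.

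Let $F^\perp$ be $F$ rotated counterclockwise by $\pi/2$. Let $Q_\pm$ be the discs of radius $\sigma/10$ centered at $q\pm\sigma F^\perp(q)/|F(q)|$, where $\sigma$ is small and independent of $\eta$. For small $\eta$, every segment from $Q_-$ to $Q_+$ crosses $\gamma$, and does so only from right to left. Hence the winding number is either at least $1$ throughout $Q_+\setminus\gamma$, or at most $-1$ throughout $Q_-\setminus\gamma$.

Fix $\mu>0$ such that both fields $H_\pm=-F\pm\mu F^\perp$ have divergence at least some $c>0$ on $K$. Along $\gamma$,
$$\det(\dot\gamma,H_\pm)=\pm\mu|F|^2+\mathcal O(\eta|F|).$$
Wherever $|F|>C'\eta$, the winding number is therefore nondecreasing along $H_+$ and nonincreasing along $H_-$.

On orbits starting in $Q_\pm$, we have $|F|\ge(\varrho/2)e^{-C''t}$ as long as they stay near $K$. Thus, for any given $T$ and sufficiently small $\eta$, one of the sets $Q_\pm\setminus\gamma$ remains in $K$ under the flow of $H_\pm$ up to time $T$. Its area grows by a factor of at least $e^{cT}$. This is impossible for large $T$. $\blacksquare$

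**Theorem 2.** *Consider (1) with costs (17), $n\le2$, and $\varepsilon_i>0$. Fix any targets, any $\varrho>0$, and any compact set $\mathcal K\subset\mathbb R^N\times\Delta_+$. Under the standard tuning, every solution that stays in $\mathcal K$ satisfies*
$$\limsup_{t\to\infty}\ \max_{i\in[n]}|J_i(x(t))-J_i^{\rm ref}|\le\varrho.$$

**Proof:** Let $\mathcal Q_\delta$ have diagonal entries $2-d_i$ and off-diagonal entries $-\alpha_{ij}$. On the convex set $\Delta_+$, this matrix is strictly diagonally dominant, and the Neumann series shows that its inverse is entrywise positive. Hence $g=\mathcal Q_\delta^{-1}S>0$ and
$$\frac{\partial g}{\partial\delta_j}=\mathcal Q_\delta^{-1}(A_{ij}\alpha_{ij}g_i)_{i\in[N]}>0.$$
The profit is $P_i=c_i(1-d_i)g_i^2$, and $d_i$ does not depend on $\delta_i$. Therefore $\partial P_i/\partial\delta_i>0$, and the reduced field $F$ in (6) has negative divergence. If $n=1$, we append the dummy equation $\dot\delta_2=-\delta_2$ with $\delta_2(0)=0$.

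After the averaging substitution, the price dynamics are $\dot{\tilde u}=-k\operatorname{diag}(c_i)\mathcal Q_\delta(\tilde u-g(\delta))$, up to an error $Ca+C_a/\omega$. Diagonal dominance gives contraction in the maximum norm, uniformly on $\mathcal K$, while $\dot\delta=\mathcal O(\varepsilon)$. Thus
$$\limsup_{t\to\infty}|x-g(\delta)|\le C(\varepsilon+a)+C_a/\omega.$$
By (1c), in the time $\varepsilon t$ the curve $\delta$ eventually satisfies $|\dot\delta-F(\delta)|\le\eta$, where the standard tuning makes $\eta$ as small as desired. Apply Lemma 6 on the convex hull of the projection of $\mathcal K$. Since the gains $\varepsilon_i$ are fixed and $x-g(\delta)$ is eventually small, the claim follows. $\blacksquare$

## VI. CONCLUSION

We examined how far the local theory of deceptive Nash equilibrium seeking extends in linear-demand markets. With at most two deceivers, positive gains, and the standard tuning, solutions confined to a compact part of the region of positive sales approximately meet their targets. With enough identical firms, suitable victim sets, gains, and targets approximate any smooth flow without equilibria on a compact manifold. This happens on an attractor reached from the Nash equilibrium, even though the targets are attainable and every firm gains. A convergence theorem valid from the Nash equilibrium for any number of deceivers must therefore restrict the victim sets, the relative gains, or the targets beyond attainability. Our construction does not determine whether universality survives when all gains are equal.

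## REFERENCES

[1] M. Tang, U. Javed, X. Chen, M. Krstić, and J. I. Poveda, "Deception in Nash equilibrium seeking," arXiv:2407.05168, 2024.

[2] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, pp. 1192–1207, 2012.

[3] M. Tang, M. Krstić, and J. I. Poveda, "Deception in oligopoly games via adaptive Nash seeking systems," arXiv:2505.24112, 2025.

[4] M. Tang, M. Krstić, and J. I. Poveda, "Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs," arXiv:2502.12337, 2025.

[5] M. Tang, M. Abdelgalil, and J. I. Poveda, "The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning," arXiv:2610.09120, 2026.

[6] M. Abdelgalil, M. Krstić, and J. I. Poveda, "Non-holonomic gradient play: Leafwise Nash equilibria, stability, and deception," arXiv:2609.38051, 2026.

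[7] G. P. Andrade, R. Frongillo, and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. COLT*, 2021, arXiv:2103.03405.

[8] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[9] P. Poláčik, "High-dimensional ω-limit sets and chaos in scalar parabolic equations," *J. Differential Equations*, vol. 119, 1995.

[10] S. A. Vakulenko, "Dissipative systems generating any structurally stable chaos," *Adv. Differential Equations*, vol. 5, 2000.

[11] C. E. Shannon, "Mathematical theory of the differential analyzer," *J. Math. Phys. (MIT)*, vol. 20, 1941.

[12] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[13] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

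[14] N. Fenichel, "Persistence and smoothness of invariant manifolds for flows," *Indiana Univ. Math. J.*, vol. 21, 1971.

[15] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*. Springer, 1977.

[16] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations*, vol. 31, 1979.

[17] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press, 1995.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[19] M. Benaïm and M. W. Hirsch, "Mixed equilibria and dynamical systems arising from fictitious play in perturbed games," *Games Econ. Behav.*, vol. 29, 1999.
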